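\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xs}{X_\star}
\newcommand{\Ss}{S_\star}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\SVD}{SVD}

\title{Learned Robust PCA at Optimal Depth:\\ Alternating Step Sizes and Condition-Free Outlier Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned Robust PCA (LRPCA) separates a low-rank matrix from sparse outliers by soft-thresholding and scaled gradient steps. Its recovery guarantee, due to Cai, Liu and Yin, allows an outlier fraction $\alpha\le 1/(10^4\mu r^{3/2}\kappa)$, gives a constant contraction factor, and uses thresholds computed from the unknown solution. We keep the iteration and change its parameters and initialization. With step sizes alternating between $1/2$ and $1$ and explicit thresholds, every two iterations contract the error bound by a factor arbitrarily close to $6\alpha\mu r$, without false-positive outliers. This holds for all $\alpha<1/(6\mu r)$ and every condition number $\kappa$. The factor is optimal up to an absolute constant among all step sizes and thresholds that training could produce, and no constant step size attains its order. If false positives are allowed, the iteration converges locally for all $\alpha<1/(4\mu r)$, and this constant is sharp.
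\end{abstract}

\section{Introduction}

Robust principal component analysis (RPCA) asks for the two summands of an observed matrix
\[
Y=\Xs+\Ss\in\R^{n\times n},
\]
where $\Xs$ has rank $r$ and $\Ss$ is sparse. The positions and values of the outliers are adversarial. The difficulty of an instance is measured by
\[
a:=\alpha\mu r,
\]
where $\mu$ is the incoherence of $\Xs$ and $\alpha$ bounds the fraction of outliers in each row and column (Assumptions~\ref{as:inc} and~\ref{as:sp}).

Cai, Liu and Yin \cite{CLY} introduced Learned Robust PCA (LRPCA). Its iterations cost $\cO(n^2r)$ flops and use no singular value decomposition (SVD). Each iteration is a layer of a network with two trainable numbers, a threshold and a step size. Their main theorem states that, for $\alpha\le1/(10^4\mu r^{3/2}\kappa)$ and a constant step $\eta\in[\frac14,\frac89]$, the error decays like $(1-0.6\eta)^k$ and no clean entry is declared an outlier. The thresholds in that theorem are the true entrywise errors, so they differ from one instance to another, whereas trained parameters are shared.

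This leaves two questions. \emph{How fast can LRPCA be when one set of parameters must serve all instances? How many outliers can its iteration withstand?} We answer the first up to an absolute constant per layer. For the second we give a global guarantee of optimal order and the exact local limit.

\paragraph{Related work.}
The convex approach minimizes a nuclear norm plus an $\ell_1$ norm \cite{CSPW,CLMW}. The best published constant we know for adversarial outliers comes from Hsu, Kakade and Zhang \cite[Section~2.3]{HKZ}. After their free parameters are optimized, their conditions become $a<(1-4a)(1-6a)$ with $a<1/6$, that is, $a<1/8$.

Among non-convex methods, AltProj \cite{NNSAJ} tolerates $a\le1/512$ for every $\kappa$, and its stages were accelerated in \cite{CGJ}. Both methods compute a truncated SVD in every iteration. The methods of \cite{YPCC,CCW,TMC} avoid repeated large SVDs, but their guarantees lose powers of $r$ and $\kappa$, and their stated contraction factors stay bounded away from zero. The scaled updates of LRPCA come from \cite{TMC}. The later paper \cite{CKLY} retains the theorem of \cite{CLY}.

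Several of our tools have precedents. Geometric thresholds and the induction that excludes false positives appear in \cite{NNSAJ,CCW}, and with soft-thresholding in \cite{DTMC}. Entrywise perturbation bounds by power series are used in \cite{NNSAJ}. Cycling step sizes through reciprocal eigenvalues is classical \cite{Young} and was linked to deep unfolding in \cite{TW}. A rate lower bound for unfolded sparse coding appears in \cite{ALISTA}. Solving a sampled submatrix and extending the solution is the approach of \cite{MTJ,LLSG,CHHN}. Linear convergence from sharpness goes back to \cite{Goffin}; see \cite{CCDDDD,GLM} for sharpness in RPCA.

\paragraph{Contribution.}
\begin{enumerate}
\item Explicit parameters give the LRPCA iteration a contraction factor arbitrarily close to $\sqrt{6a}$ per layer, with no false positives (Theorem~\ref{thm:main}).
\item No choice of step sizes and thresholds improves the order $\sqrt a$, and a constant step size gives only a constant factor (Theorem~\ref{thm:lower}).
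\item The guarantee is global for $a<1/6$. This removes the factor $\sqrt r\kappa$ from \cite{CLY} and exceeds the constants $1/512$ and $1/8$ above. For $a\le1/18$ the method is deterministic and its initialization needs only truncated SVDs and thresholding.
\item With slowly decaying thresholds the iteration converges locally for all $a<1/4$, at a rate independent of $n$ and $\kappa$. No such statement holds for $a>1/4$ (Theorem~\ref{thm:quarter}).
\end{enumerate}

\paragraph{Notation.}
We write $\|M\|_2$, $\|M\|_\F$ and $\|M\|_*$ for the spectral, Frobenius and nuclear norms. The norms $\|M\|_1$ and $\|M\|_\infty$ are entrywise, and $M^\dagger$ is the pseudoinverse. The singular values of $\Xs$ are $\sigma_1\ge\dots\ge\sigma_r$, and $\kappa=\sigma_1/\sigma_r$. A best rank-$r$ approximation of $M$ is $\SVD_r(M)$. The maps $\cS_\zeta(x)=\sign(x)\max\{|x|-\zeta,0\}$ and $\clip_\zeta(x)=x-\cS_\zeta(x)$ act entrywise. We assume $n\ge2$.

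\section{Proposed method}

Algorithm~\ref{alg} has an initialization phase and an iterative phase. The three updates in its loop are exactly those of \cite{CLY}.

\begin{algorithm}[h]
\caption{LRPCA with alternating step sizes}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $Y$, $r$, $\alpha$, $\mu$; bounds $0<\sigma_-\le\sigma_r$ and $\sigma_+\ge\sigma_1$; a rate $q\in(6a,1)$.
\State $\xi=(q-6a)\sigma_-/(40n^2)$
\State Initialize $L_0,R_0\in\R^{n\times r}$ with target accuracy $\varepsilon=\xi$, as described below.
\For{$k=0,1,2,\dots$}
\State $\zeta_{k+1}=q^{\lfloor k/2\rfloor}\xi$; \quad $\eta_{k+1}=\frac12$ for even $k$ and $\eta_{k+1}=1$ for odd $k$
\State $S_{k+1}=\cS_{\zeta_{k+1}}(Y-L_kR_k^\top)$
\State $L_{k+1}=L_k-\eta_{k+1}(L_kR_k^\top+S_{k+1}-Y)R_k(R_k^\top R_k)^{-1}$
\State $R_{k+1}=R_k-\eta_{k+1}(L_kR_k^\top+S_{k+1}-Y)^\top L_k(L_k^\top L_k)^{-1}$
\EndFor
\State \textbf{Output:} $X_k=L_kR_k^\top$ and $S_k$ at the desired depth.
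\end{algorithmic}
\end{algorithm}

\paragraph{Updating $S$.}
Each threshold is used twice and then multiplied by $q$. It always bounds the entrywise error of the current iterate, which excludes false positives.

\paragraph{Updating $X$.}
The two factors move simultaneously, so both correct the part of the error that lies in the column space and the row space of $\Xs$. To first order, that part is multiplied by $1-2\eta$ and the rest by $1-\eta$. The step $1/2$ removes the first part and the step $1$ removes the second. What survives the pair of steps comes from the outliers.

\paragraph{Initialization.}
For $a\le1/18$ we use a \emph{spectral initialization}. Let
\[
\cF_\lambda(M)=M-\lambda^2M(\lambda^2I+M^\top M)^{-1},
\]
which replaces each singular value $\sigma$ by $\sigma^3/(\sigma^2+\lambda^2)$. Start from $X=0$ and $\zeta=\sigma_+$. Until $n\zeta\le\varepsilon$, repeat
\begin{equation}\label{eq:ladder}
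\lambda\gets\frac{14\alpha n\zeta}{(18a)^{1/3}},\qquad
X\gets\cF_\lambda\bigl(\SVD_r(Y-\cS_\zeta(Y-X))\bigr),\qquad
\zeta\gets0.8(18a)^{2/3}\zeta.
\end{equation}
Then factor $X=L_0R_0^\top$. The filter damps directions that are too weak to be distinguished from outliers, so no gap at $\sigma_r$ is needed.

For $1/18<a<1/6$ we use a \emph{sampled initialization}. Put
\[
\delta=1-6a,\qquad m=\min\{n,\lceil700\,\delta^{-2}\mu r\log n\rceil\}.
\]
We run a subgradient method for the convex model on a random $m\times m$ submatrix, and extend the result by soft-thresholding. The procedure is specified in Appendix~\ref{sec:init}.

\paragraph{Computational complexity.}
An iteration costs the same $\cO(n^2r)$ flops as in \cite{CLY}. Let $\ell=\log(n\sigma_+/\varepsilon)$. The spectral initialization takes $\cO(1+\ell/\log(1/a))$ rank-$r$ SVDs. The sampled one takes $\cO((nmr+\delta^{-2}m^6)\ell)$ flops, counting an $m\times m$ SVD as $\cO(m^3)$. For fixed $\delta$, $\ell=\cO(\log n)$ and $\mu r\le n^{0.3}$, this is asymptotically less than one iteration.

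\paragraph{Limitations.}
The rank and the bounds $\alpha,\mu,\sigma_\pm$ are inputs. Loose values of $\sigma_\pm$ cost only a logarithm. The initialization must be more accurate than the single SVD of \cite{CLY}. We do not claim that the global constant $1/6$ is optimal.

\subsection{Theoretical results}

\begin{assumption}[$\mu$-incoherence]\label{as:inc}
The matrix $\Xs$ has rank $r$ and compact SVD $U\Sigma V^\top$. Every row of $U$ and $V$ has Euclidean norm at most $\sqrt{\mu r/n}$, where $\mu\ge1$.
\end{assumption}

\begin{assumption}[$\alpha$-sparsity]\label{as:sp}
Every row and column of $\Ss$ has at most $\alpha n$ nonzero entries, where $\alpha>0$.
\end{assumption}

Both assumptions are in force throughout.

\begin{theorem}[Guaranteed recovery]\label{thm:main}
Suppose that $\alpha<\frac1{6\mu r}$, and let $6\alpha\mu r<q<1$. The iterates of Algorithm~\ref{alg} satisfy
\[
\|L_kR_k^\top-\Xs\|_\F\le0.03\,q^{\lfloor k/2\rfloor}\sigma_r
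\qquad\text{and}\qquad
\supp(S_{k+1})\subseteq\supp(\Ss)
\]
for all $k\ge0$. This holds deterministically if $\alpha\le\frac1{18\mu r}$. Otherwise it holds with probability at least $1-n^{-2}$ over the initialization.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:main}.
\end{proof}

Under the hypothesis of \cite{CLY} we have $a\le10^{-4}/(\sqrt r\kappa)$, so $q=10^{-3}/(\sqrt r\kappa)$ is admissible. The factor per iteration is then below $0.032$, while the best factor stated there is $7/15$.

\begin{remark}
We do not use the convergence theorem of \cite{CLY}. Its local version needs a narrower range of steps than the one stated. If $\Ss=0$ and the factors are $cU\Sigma^{1/2}$ and $cV\Sigma^{1/2}$, an iteration with their threshold replaces $c$ by $c-\eta(c^2-1)/c$. The asymptotic factor is $|1-2\eta|$, which exceeds $1-0.6\eta$ for $\eta>10/13$.
\end{remark}

\begin{remark}
An $n_1\times n_2$ instance becomes square when each row is repeated $n_2$ times and each column $n_1$ times. This preserves $\alpha,\mu,r,\kappa$ and commutes with the iteration. The convergence guarantees therefore extend to rectangular matrices.
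\end{remark}

\paragraph{Technical innovation.}
Two estimates make the guarantee global. Lemma~\ref{lem:unc} shows that a tangent matrix has at most a fraction $2a$ of its $\ell_1$ mass on the outlier support, and it also controls the normal component. The corresponding fraction in \cite[Lemma~1]{HKZ} is $3a$. The gain comes from replacing the orthogonal projection by a certificate built from the inverse of an identity-plus-skew matrix. Lemma~\ref{lem:filter} is an entrywise perturbation bound for $\cF_\lambda$ that does not involve the spectrum of $\Xs$.

\section{Limits of parameter learning}

Training produces one sequence of steps and thresholds, which is then applied to new instances. The next theorem bounds what any such sequence can do. It allows negative steps and false positives. Write $P=UU^\top$, $Q=VV^\top$ and $D_k=X_k-\Xs$. Call a starting point \emph{$\xi$-close} if
\[
\|D_0\|_\infty\le\xi\qquad\text{and}\qquad\|D_0-PD_0Q\|_\infty\le\xi.
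\]
The condition $\|D_0\|_\F\le\xi$ is sufficient.

\begin{theorem}[Optimal depth]\label{thm:lower}
Let $a\le1/6$, let $n/(\mu r)$ be an even integer, and let $\alpha n$ be an integer. Fix $\xi>0$, a depth $1\le k\le\alpha n$, steps $\eta_1,\dots,\eta_k\in\R$ and thresholds $\zeta_1,\dots,\zeta_k\ge0$. There are instances with $\kappa=1$ and arbitrarily large $\sigma_r$, and $\xi$-close starting points, for which the LRPCA iteration gives
\[
\|D_k\|_\infty\ge33^{-k}a^{\lfloor k/2\rfloor}\xi.
\]
If all steps are equal, the right side can be replaced by $13^{-k}\xi$.
\end{theorem}

For $a<1/6$, the same starting points and large $\sigma_r$, the alternating steps give $\|D_k\|_\infty\le q^{\lfloor k/2\rfloor}\xi$ for any $q\in(6a,1)$ (Theorem~\ref{thm:local}). Thus the best possible factor per layer has order $\sqrt{\alpha\mu r}$. It is attained by a recurrent cell that contains two layers.

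Other parameters trade speed for tolerance.

\begin{theorem}[Exact local tolerance]\label{thm:quarter}
Let $a<1/4$ and $0<\eta\le1$, and put
\[
\phi=\frac{72(\mu r)^{3/2}}{1-4a},\qquad \tau=1-\frac{\eta}{\phi^2}.
\]
Suppose that $0<\xi\le\sigma_r/(144\phi^3n^2)$ and $\|D_0\|_\F\le\xi$. The LRPCA iteration with $\eta_{k+1}=\eta$ and $\zeta_{k+1}=\tau^k\xi$ satisfies
\[
\|D_k\|_\F\le2\phi n\xi\tau^k\le0.03\,\tau^k\sigma_r\qquad(k\ge0).
\]
Conversely, let $a>1/4$, let $\alpha n$ be an integer, and let $4\alpha r\le1$. There are pairs of instances with the same $Y$ whose low-rank parts are distinct and arbitrarily close relative to $\sigma_r$. Hence no method has such a local guarantee.
\end{theorem}

Both theorems are proved in Appendix~\ref{sec:limits}.

\section{Conclusion and future work}

Alternating two step sizes gives LRPCA the best order of contraction available to any shared parameters. With a new initialization, its outlier tolerance has optimal order and is independent of the condition number. For $1/6\le a<1/4$ our guarantee is only local, permits false positives, and has a rate that depends on $\mu r$. We do not know whether this dependence is necessary. It also remains to test whether training finds the alternating pattern.

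\appendix
\section{Proofs}

\paragraph{More notation.}
Put $\rho=\mu r$, $\nu=\rho/n$ and $s=\alpha n$, so that $a=s\nu$. Let $\Omega=\supp(\Ss)$, and let $M_\Omega$ be $M$ with the entries outside $\Omega$ set to zero. Write $M^\perp=(I-P)M(I-Q)$. The entries of $P$ and $Q$ are at most $\nu$ in magnitude, and their rows have norm at most $\sqrt\nu$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The proof combines a local theorem with a guarantee for the initialization.

\begin{theorem}[Local linear convergence]\label{thm:local}
Let $6a<q<1$ and $0<\xi\le(q-6a)\sigma_r/(9n^2)$. From any $\xi$-close starting point, the loop of Algorithm~\ref{alg} is well defined and satisfies
\[
\|D_k\|_\infty\le q^{\lfloor k/2\rfloor}\xi,\qquad \supp(S_{k+1})\subseteq\Omega\qquad(k\ge0).
\]
\end{theorem}

\begin{theorem}[Guaranteed initialization]\label{thm:init}
Let $0<\varepsilon\le\sigma_-/2$ and $\ell=\log(n\sigma_+/\varepsilon)$. The bound $\|L_0R_0^\top-\Xs\|_\F\le\varepsilon$ is achieved
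\begin{enumerate}
\item[(i)] for $a\le1/18$, by the spectral initialization with $\cO(1+\ell/\log(1/a))$ truncated SVDs;
\item[(ii)] for $a<1/6$, by the sampled initialization in $\cO((nmr+\delta^{-2}m^6)\ell)$ flops, with probability at least $1-n^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:init} with $\varepsilon=\xi$ gives a $\xi$-close starting point. Apply Theorem~\ref{thm:local}, and use $\|D_k\|_\F\le n\|D_k\|_\infty$ and $n\xi\le\sigma_r/40$.
\end{proof}

\subsection{Auxiliary lemmata}

The first lemma collects standard facts; compare \cite{NNSAJ,CLY}.

\begin{lemma}\label{lem:basic}
(i) If $E$ is supported on $\Omega$, then $\|E\|_2\le s\|E\|_\infty$, and each of $\|PE\|_\infty$, $\|EQ\|_\infty$ and $\|PEQ\|_\infty$ is at most $a\|E\|_\infty$.

(ii) Let $D=X-\Xs$ satisfy $\|D\|_\infty\le\zeta$. Put $S=\cS_\zeta(Y-X)$ and $E=\Ss-S$. Then $S$ and $E$ are supported on $\Omega$, $\clip_\zeta(D-\Ss)=D-E$, and $\|E\|_\infty\le2\zeta$.
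\end{lemma}
\begin{proof}
The rows and columns of $E$ have $\ell_1$ norm at most $s\|E\|_\infty$. This gives the first three bounds in (i). The last follows from $\|PEQ\|_\infty\le\nu\|E\|_2$. In (ii), we have $Y-X=-D$ outside $\Omega$, so $S$ vanishes there. Also $\clip_\zeta(D-\Ss)=X+S-Y=D-E$, which implies the bound on $E$.
\end{proof}

Let $M$ and $M'$ have the same rank $r$, and let $\Pi$ and $\Pi'$ project onto their column spaces. Then
\begin{equation}\label{eq:proj}
\|\Pi-\Pi'\|_2=\|(I-\Pi')(M-M')M^\dagger\|_2\le\|M-M'\|_2/\sigma_r(M).
\end{equation}
The same bound holds for row spaces.

\begin{lemma}[Linearization]\label{lem:lin}
Let $X=LR^\top$ with $L,R\in\R^{n\times r}$, and let $D=X-\Xs$ satisfy $\|D\|_\F\le\omega\le\sigma_r/2$. Then $L$ and $R$ have rank $r$, and $\|D^\perp\|_\F\le2\omega^2/\sigma_r$. If $W=\clip_\zeta(D-\Ss)$ satisfies $\|W\|_\F\le\omega$, one iteration with parameters $\zeta,\eta$ produces the error
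\[
D^+=D-\eta(PW+WQ)+\eta H,\qquad \|H\|_\F\le2(1+|\eta|)\omega^2/\sigma_r.
\]
\end{lemma}
\begin{proof}
By Weyl's inequality, $X$ has rank $r$ and $\|X^\dagger\|_2\le2/\sigma_r$. From $X=XX^\dagger X$ we get $D^\perp=(I-P)DX^\dagger D(I-Q)$, which proves the first bound. Let $P_X$ and $Q_X$ be the column and row projectors of $X$. Multiplying the updated factors gives
\[
X^+=X-\eta(P_XW+WQ_X)+\eta^2WX^\dagger W.
\]
By \eqref{eq:proj}, both $\|P_X-P\|_2$ and $\|Q_X-Q\|_2$ are at most $\omega/\sigma_r$.
\end{proof}

\begin{lemma}[$\ell_1$ uncertainty principle]\label{lem:unc}
Every $D\in\R^{n\times n}$ satisfies
\[
\|D_\Omega\|_1\le2a\|D\|_1+s\|D^\perp\|_*.
\]
\end{lemma}
\begin{proof}
Let $G=\sign(D_\Omega)/s$. Its rows and columns have $\ell_1$ norm at most $1$. Hence $\|G\|_2\le1$, and the rows of $GV$ and $G^\top U$ have norm at most $\sqrt\nu$. Put $K=U^\top GV$ and
\[
\Gamma=\begin{bmatrix}U&GV\end{bmatrix}
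\begin{bmatrix}I&K\\-K^\top&I\end{bmatrix}^{-1}
\begin{bmatrix}G^\top U&V\end{bmatrix}^\top.
\]
The middle factor is the inverse of the identity plus a skew-symmetric matrix, so its norm is at most $1$. Thus $\|\Gamma\|_\infty\le2\nu$.

For $x\in\R^n$ we have $\Gamma x=Uy+GVz$, where $y+Kz=U^\top Gx$ and $z-K^\top y=V^\top x$. The first equation says that $y=U^\top G(x-Vz)$. Therefore $(G-\Gamma)x=(I-P)G(x-Vz)$, and
\[
\|(G-\Gamma)x\|_2^2\le\|x-Vz\|_2^2-\|y\|_2^2
=\|(I-Q)x\|_2^2+\|K^\top y\|_2^2-\|y\|_2^2\le\|(I-Q)x\|_2^2.
\]
It follows that $G-\Gamma=(G-\Gamma)^\perp$ and $\|G-\Gamma\|_2\le1$. Hence
\[
\|D_\Omega\|_1/s=\langle\Gamma,D\rangle+\langle G-\Gamma,D^\perp\rangle\le2\nu\|D\|_1+\|D^\perp\|_*.\qedhere
\]
\end{proof}

\begin{lemma}[Perturbation without a gap]\label{lem:filter}
Let $a\le1/16$ and $t\ge7$. Let $E$ be supported on $\Omega$ with $\|E\|_\infty\le\epsilon$, where $\epsilon>0$. For $\lambda=ts\epsilon$,
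\[
\|\cF_\lambda(\SVD_r(\Xs+E))-\Xs\|_\infty\le(0.85\,at+3.28\,t^{-2})\,\epsilon.
\]
\end{lemma}
\begin{proof}
Put $Z=\Xs+E$, $Z'=Z-\SVD_r(Z)$ and $b=s\epsilon$. For a matrix $M$, let $\widehat M=\left[\begin{smallmatrix}0&M\\-M^\top&0\end{smallmatrix}\right]$. With $[\,\cdot\,]_{12}$ denoting the upper right block,
\[
\cF_\lambda(M)=M+\lambda^2[(\lambda I+\widehat M)^{-1}]_{12}.
\]
Let $O=\operatorname{diag}(U,V)$ and $G=(\lambda I+\widehat E)^{-1}$. Then $\widehat{\Xs}=O\widehat\Sigma O^\top$. The matrix $\widehat\Sigma^{-1}$ is skew-symmetric, so the symmetric part of $\widehat\Sigma^{-1}+O^\top GO$ is
\[
\lambda O^\top(\lambda^2I-\widehat E^2)^{-1}O\succeq\frac1{2h}I,\qquad h:=\frac{\lambda^2+b^2}{2\lambda}.
\]
Thus $T=(\widehat\Sigma^{-1}+O^\top GO)^{-1}$ exists, and $\|Tx\|_2^2\le2h\langle x,Tx\rangle$ for all $x$. Equivalently, $\|T-hI\|_2\le h$. The Woodbury identity and $\cF_\lambda(Z)=\cF_\lambda(\SVD_r(Z))+\cF_\lambda(Z')$ give
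\[
\cF_\lambda(\SVD_r(Z))-\Xs=\cF_\lambda(E)-\lambda^2[GOTO^\top G]_{12}-\cF_\lambda(Z')=:\mathfrak T_1-\mathfrak T_2-\mathfrak T_3.
\]

\emph{Bound of $\mathfrak T_1$.} We have $\mathfrak T_1=\sum_{p\ge1}(-1)^{p-1}\lambda^{-2p}E(E^\top E)^p$. The rows and columns of $E$ have $\ell_1$ norm at most $b$, so
\[
\|\mathfrak T_1\|_\infty\le\epsilon/(t^2-1)\le1.03\,\epsilon/t^2.
\]

\emph{Bound of $\mathfrak T_2$.} Expand $G=\sum_{p\ge0}\lambda^{-p-1}(-\widehat E)^p$. The rows of $\widehat E^pO$ have norm at most $b^p\sqrt\nu$. Hence the entries of $GO(T-hI)O^\top G$ are at most $h\nu/(\lambda-b)^2$ in magnitude. Since $OO^\top$ is block diagonal, only terms of odd total degree in $\widehat E$ contribute to $[GOO^\top G]_{12}$. The entries of this block are therefore at most $2\nu\lambda b/(\lambda^2-b^2)^2$ in magnitude. Adding the two contributions,
\[
\|\mathfrak T_2\|_\infty\le\nu bt\,\frac{(1+t^{-2})(1+4t^{-1}+t^{-2})}{2(1-t^{-2})^2}\le0.85\,at\epsilon.
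\]
Here the fraction decreases in $t$ and equals $3900/4608$ at $t=7$.

\emph{Bound of $\mathfrak T_3$.} We have $\|Z'\|_2\le\|E\|_2\le b$, and $Z'=Z\Pi$ for an orthogonal projector $\Pi$. Thus $Z'=PZ'+E\Pi-PE\Pi$. Its rows have norm at most $\sqrt s\,\epsilon+2\sqrt\nu\,b\le1.5\sqrt s\,\epsilon$. By symmetry, so do its columns. Finally, $\mathfrak T_3=Z'MZ'$ with $M=Z'^\top(\lambda^2I+Z'Z'^\top)^{-1}$ and $\|M\|_2\le b/\lambda^2$. This gives $\|\mathfrak T_3\|_\infty\le2.25\,\epsilon/t^2$.
\end{proof}

\subsection{Proof of local linear convergence}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Put $\beta=\frac23(q-6a)$. Consider an iteration with $0<\eta\le1$ and $\|D\|_\infty\le\zeta\le\xi$. By Lemma~\ref{lem:basic} it has no false positives, and $W=D-E$ with $E$ supported on $\Omega$ and $\|E\|_\infty\le2\zeta$. Apply Lemma~\ref{lem:lin} with $\omega=n\zeta$, and use $PD+DQ=D+PDQ-D^\perp$. This gives
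\begin{equation}\label{eq:step}
D^+=(1-\eta)D-\eta PDQ+\eta(PE+EQ)+\eta G,
\end{equation}
where $G=H+D^\perp$ satisfies $\|G\|_\F\le6n^2\zeta^2/\sigma_r\le\beta\zeta$.

We show by induction on $j$ that $D=D_{2j}$ and $\zeta=q^j\xi$ satisfy
\begin{equation}\label{eq:inv}
\|D\|_\infty\le\zeta,\qquad\|D-PDQ\|_\infty\le\tfrac43\zeta.
\end{equation}
The case $j=0$ holds by assumption.

\emph{The step $\eta=1/2$.} By \eqref{eq:step}, the next error is
\[
D'=\tfrac12(D-PDQ)+\tfrac12(PE+EQ)+\tfrac12G.
\]
By Lemma~\ref{lem:basic},
\[
\|D'\|_\infty\le(\tfrac23+2a+\tfrac12\beta)\zeta=\tfrac13(2+q)\zeta\le\zeta.
\]
So \eqref{eq:step} applies to $D'$ with the same threshold and new matrices $E',G'$. Moreover, $PD'Q=PEQ+\frac12PGQ$.

\emph{The step $\eta=1$.} The resulting error satisfies
\begin{align*}
D''&=PE'+E'Q-PEQ+G'-\tfrac12PGQ,\\
D''-PD''Q&=PE'+E'Q-2PE'Q+(G'-PG'Q).
\end{align*}
The maps $M\mapsto PMQ$ and $M\mapsto M-PMQ$ do not increase the Frobenius norm. Hence
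\[
\|D''\|_\infty\le(6a+\tfrac32\beta)\zeta=q\zeta,\qquad
\|D''-PD''Q\|_\infty\le(8a+\beta)\zeta\le\tfrac43q\zeta.
\]
This is \eqref{eq:inv} for $j+1$. The bound at odd indices and the support inclusion were obtained along the way.
\end{proof}

\subsection{Proof of guaranteed initialization}\label{sec:init}

\begin{proof}[Proof of Theorem~\ref{thm:init}(i)]
Initially $\|X-\Xs\|_\infty\le\sigma_1\le\zeta$. Whenever $\|X-\Xs\|_\infty\le\zeta$, Lemma~\ref{lem:basic} gives $Y-\cS_\zeta(Y-X)=\Xs+E$, with $E$ supported on $\Omega$ and $\|E\|_\infty\le2\zeta$. Apply Lemma~\ref{lem:filter} with $\epsilon=2\zeta$ and $t=7(18a)^{-1/3}$. The entrywise error after \eqref{eq:ladder} is at most
\[
2\Bigl(\frac{5.95}{18}+\frac{3.28}{49}\Bigr)(18a)^{2/3}\zeta\le0.8(18a)^{2/3}\zeta.
\]
So $\zeta$ remains a bound on the entrywise error, and at termination $\|X-\Xs\|_\F\le n\zeta\le\varepsilon$. The number of repetitions follows from the decay of $\zeta$.
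\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}(ii)]
Rescale so that $\sigma_+=1$. Then $\|\Xs\|_\infty\le1$.

\emph{Step 1: a solver for the whole matrix.} Let $f(X)=2s\|X\|_*+\|Y-X\|_1$ and $D=X-\Xs$. The subgradient inequality for the nuclear norm gives
\[
\|X\|_*-\|\Xs\|_*\ge\langle UV^\top,D\rangle+\|D^\perp\|_*\ge-\nu\|D\|_1+\|D^\perp\|_*.
\]
Also $\|Y-X\|_1-\|\Ss\|_1\ge\|D\|_1-2\|D_\Omega\|_1$. By Lemma~\ref{lem:unc},
\[
f(X)-f(\Xs)\ge(1-6a)\|D\|_1\ge\delta\|D\|_\F.
\]
Thus every subgradient $g$ of $f$ at $X$ satisfies $\langle g,D\rangle\ge\delta\|D\|_\F$. It also satisfies $\|g\|_\F\le\Lambda:=2s\sqrt n+n$. If $x=\|D\|_\F\le d$, then
\[
\|D-\delta d\Lambda^{-2}g\|_\F^2\le x^2-2\delta^2\Lambda^{-2}dx+\delta^2\Lambda^{-2}d^2\le(1-\delta^2\Lambda^{-2})d^2.
\]
The last inequality follows by convexity from the cases $x=0$ and $x=d$. Start from $X=0$ and $d=n$, take this step repeatedly, and multiply $d$ by $(1-\delta^2\Lambda^{-2})^{1/2}$ each time. Accuracy $\epsilon$ is reached in $\cO(\delta^{-2}n^3\log(n/\epsilon))$ steps of cost $\cO(n^3)$. A final truncation to rank $r$ at most doubles the error. This settles the case $m=n$.

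\emph{Step 2: sampling.} Let $m<n$. Draw two lists $\mathcal I,\mathcal J$ of $m$ independent uniform indices. Put
\[
s'=\frac{(1-3\delta/4)m}{6\rho},\qquad\nu'=\frac{\rho}{(1-\delta/4)m},\qquad\text{so that}\quad6s'\nu'\le1-\delta/2.
\]
The number of outliers in a row of $Y[:,\mathcal J]$ or a column of $Y[\mathcal I,:]$ is binomial with mean at most $(1-\delta)m/(6\rho)$. By Bernstein's inequality it exceeds $s'$ with probability at most $\exp(-\delta^2m/(192\rho))\le n^{-3.6}$.

We also use the matrix Chernoff bound \cite{Tropp}. It states that a sum of independent positive semidefinite $r\times r$ matrices of norm at most $b$, with total mean $cI$, has an eigenvalue below $(1-u)c$ with probability at most $r\exp(-u^2c/(2b))$, for $0<u<1$. Take $b=\nu$, $c=m/n$ and $u=\delta/4$. Each of the inequalities
\[
U_{\mathcal I}^\top U_{\mathcal I}\succeq(1-\delta/4)\tfrac mnI,\qquad
V_{\mathcal J}^\top V_{\mathcal J}\succeq(1-\delta/4)\tfrac mnI
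\]
then fails with probability at most $n^{-20}$. Since $m<n$ forces $n>700$, the total failure probability is at most $2n^{-2.6}+2n^{-20}\le n^{-2}$. Assume from now on that none of these events occurs.

The core $C=\Xs[\mathcal I,\mathcal J]$ has rank $r$ and $\sigma_r(C)\ge\sigma_-/n$. The rows of its singular vector matrices have norm at most $\sqrt{\nu'}$. Hence Step 1 applies to $Y[\mathcal I,\mathcal J]$ with parameters $m,s',\nu',\delta/2$. Put $\theta=\varepsilon\sigma_-/(7n^4)$. In $\cO(\delta^{-2}m^6\ell)$ flops we obtain a rank-$r$ matrix $\widetilde C$ with
\[
\|\widetilde C-C\|_\F\le\theta\sigma_-/(18n^{3/2}).
\]
By \eqref{eq:proj}, its row projector $\widetilde Q$ is within $\theta/(18\sqrt n)$ of the row projector $Q_C$ of $C$. The same holds for the column projectors.

\emph{Step 3: extension.} Let $M=\Xs[:,\mathcal J]$ and $Y'=Y[:,\mathcal J]$, so that $MQ_C=M$. Start from $M_0=0$. While $2^{-j}>\theta$, set
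\[
Z_j=Y'-\cS_{2^{-j}}(Y'-M_j),\qquad M_{j+1}=Z_j\widetilde Q.
\]
Suppose $\|M_j-M\|_\infty\le2^{-j}$, as is true for $j=0$. As in Lemma~\ref{lem:basic}, $Z_j=M+E$, where each row of $E$ has at most $s'$ nonzero entries, each at most $2\cdot2^{-j}$ in magnitude. In particular $\|Z_j\|_\infty\le3$. Hence
\[
\|M_{j+1}-M\|_\infty=\|EQ_C+Z_j(\widetilde Q-Q_C)\|_\infty\le2s'\nu'2^{-j}+\theta/6\le2^{-j-1}.
\]
We obtain $\widetilde M$ with $\|\widetilde M-M\|_\infty\le\theta$ in $\cO(nmr\ell)$ flops. The transposed procedure gives an equally accurate approximation $\widetilde N$ of $N=\Xs[\mathcal I,:]$.

\emph{Step 4: assembly.} Let $\widetilde C=A\Delta B^\top$ be a compact SVD. Output $L_0=\widetilde MB\Delta^{-1/2}$ and $R_0=\widetilde N^\top A\Delta^{-1/2}$, so that $L_0R_0^\top=\widetilde M\widetilde C^\dagger\widetilde N$. Since $C$ has rank $r$, we have $\Xs=MC^\dagger N$.

For matrices of equal rank, $\|\widetilde C^\dagger-C^\dagger\|_2\le2\|C^\dagger\|_2\|\widetilde C^\dagger\|_2\|\widetilde C-C\|_2$ \cite{Wedin}. Here $\|C^\dagger\|_2\le n/\sigma_-$ and $\|\widetilde C^\dagger\|_2\le2n/\sigma_-$, so the difference is at most $n\theta/\sigma_-$. In spectral norm, $M$ and $N$ are at most $n$, their approximations are at most $2n$, and their errors are at most $n\theta$. Replacing one factor at a time gives $\|L_0R_0^\top-\Xs\|_2\le7n^3\theta/\sigma_-$. The Frobenius error is therefore at most $\varepsilon$.
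\end{proof}

\subsection{Proofs of the limits of parameter learning}\label{sec:limits}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.} Put $b=n/\rho$, so that $a=s/b$. Let $\Xs$ have $r$ diagonal blocks $M\mathbf1\mathbf1^\top$ of size $b\times b$, and zeros elsewhere. It is $\mu$-incoherent with $\kappa=1$ and $\sigma_r=Mb$. Outliers and initial errors lie in the first block.

Choose $t\in[0,a]$ such that $tb$ is an even integer. Set $[\Ss]_{il}=(-1)^{i-l}B$ if $(i-l)\bmod b\in\{0,\dots,tb-1\}$, and zero otherwise. Here $B>\xi+\sum_j(1+2|\eta_j|)\zeta_j$. Let $z_i=(-1)^i$, and define
\[
G_1=z\mathbf1^\top,\qquad G_2=\mathbf1\mathbf1^\top.
\]
For $\theta\in\{1,2\}$, $|x_0|\le\xi$ and $M>\xi$, the matrix $X_0=\Xs+x_0G_\theta$ has rank $r$ and is $\xi$-close.

The projectors $P,Q$ do not depend on $M$. By Lemma~\ref{lem:lin} and induction, as $M\to\infty$ the first $k$ errors converge to those of the recursion
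\[
D^+=D-\eta(PW+WQ),\qquad W=\clip_\zeta(D-\Ss).
\]
Let $D=xG_\theta$ with $|x|+\zeta\le B$. Then $W=-\zeta\sign(\Ss)$ on $\Omega$, and these entries sum to zero in every row and column. Outside $\Omega$ we have $W=\clip_\zeta(x)G_\theta$. The vector $z$ sums to zero over the clean positions of each column of the block. Taking row and column means gives $PW+WQ=\theta(1-t)\clip_\zeta(x)G_\theta$. The limiting errors are thus $x_jG_\theta$, where
\[
x_j=g_j(x_{j-1}),\qquad g_j(x)=x-\theta(1-t)\eta_j\clip_{\zeta_j}(x).
\]
The choice of $B$ ensures $|x_{j-1}|+\zeta_j\le B$ at every step.

\emph{Eliminating the thresholds.} Put $c_j(t)=1-\theta(1-t)\eta_j$. The map $g_j$ is odd and continuous, so it maps $[-w,w]$ onto an interval $[-w',w']$. If $\zeta_j\ge w/2$, then $w'\ge|g_j(w/2)|=|c_j(t)|w/2$. Otherwise $g_j(w)-g_j(\zeta_j)=w-\zeta_j>w/2$, so $w'\ge w/4$. Hence
\begin{equation}\label{eq:prod}
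\max_{|x_0|\le\xi}|x_k|\ge4^{-k}\xi\prod_{j=1}^k\min\{1,|c_j(t)|\}.
\end{equation}

\emph{Choosing $\theta$ and $t$.} Call step $j$ tuned to $\theta$ if $|c_j(t)|<1/4$ for some $t\in[0,a]$. Since $a\le1/6$, this forces $3/4<\theta\eta_j<3/2$. No step is tuned to both values of $\theta$. Fix a value to which $d\le\lfloor k/2\rfloor$ steps are tuned.

Each of the other steps contributes at least $1/4$ to the product in \eqref{eq:prod}. A tuned step has $|c_j(t)|\le1$ on $[0,a]$. The tuned steps therefore contribute $|p(t)|$, where $p$ is a polynomial of degree $d$ with leading coefficient at least $(3/4)^d$. If $d\ge1$, put $h=2\lfloor s/(2d)\rfloor/b$. Since $2d\le s$, we have $h\ge a/(2d)$, and $0,h,\dots,dh$ are admissible values of $t$. The $d$-th finite difference of $p$ on these points shows that at one of them
\[
|p(t)|\ge(3/4)^d\,d!\,(h/2)^d\ge\bigl(3a/(16e)\bigr)^d\ge(a/16)^d.
\]
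This bound is trivial for $d=0$. The right side of \eqref{eq:prod} is then at least
\[
16^{-k}(a/4)^d\xi\ge32^{-k}a^{\lfloor k/2\rfloor}\xi.
\]
Taking $M$ large proves the first claim.

For a constant step $\eta$, take $t=0$ and choose $\theta$ with $|1-\theta\eta|\ge1/3$. Then \eqref{eq:prod} is at least $12^{-k}\xi$, and the second claim follows in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quarter}]
Put $\gamma=1-4a$ and $\psi=12\rho\phi$. Decompose the error as $D=A+B+D^\perp$, where
\[
A=PD(I-Q/2),\qquad B=(I-P/2)DQ.
\]
Let $T=A+B$ and $\Phi^2=\|A\|_\F^2+\|B\|_\F^2$. Since $\langle A,B\rangle=\frac14\|PDQ\|_\F^2$, we have $\Phi\le\|T\|_\F\le\sqrt2\,\Phi$. Let $\Psi$ be the largest Euclidean norm of a column of $A$ or a row of $B$. We prove by induction that $D=D_k$ and $\zeta=\tau^k\xi$ satisfy
\begin{equation}\label{eq:inv2}
\Phi\le\phi n\zeta,\qquad\Psi\le\psi\sqrt n\,\zeta,\qquad\|D\|_\F\le2\phi n\zeta.
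\end{equation}
For $k=0$ this follows from $\Psi\le\Phi\le\|D_0\|_\F\le\xi$.

Assume \eqref{eq:inv2}. Lemma~\ref{lem:lin} with $\omega=3\phi n\zeta$ gives $\|H\|_\F\le\zeta/(4\phi)$ and $\|D^\perp\|_\F\le\zeta/(8\phi)$. Since $(I-P/2)(I+P)=I$, and likewise for $Q$,
\begin{equation}\label{eq:AB}
A^+=A-\eta PW+\eta PH(I-Q/2),\qquad B^+=B-\eta WQ+\eta(I-P/2)HQ.
\end{equation}
From $y\clip_\zeta(y)\ge\zeta|y|-\zeta^2/4$ we obtain, for all real $x$ and $g$,
\begin{equation}\label{eq:scalar}
x\clip_\zeta(x+g)\ge\zeta|x|-2\zeta|g|-\zeta^2/4.
\end{equation}

\emph{Bound of $\Phi^+$.} Use \eqref{eq:scalar} outside $\Omega$, the bound $|W_{ij}|\le\zeta$ on $\Omega$, and Lemma~\ref{lem:unc} with $T^\perp=0$. This gives
\[
\langle T,W\rangle\ge\zeta(\|T\|_1-2\|T_\Omega\|_1)-2\zeta\|D^\perp\|_1-n^2\zeta^2/4\ge\gamma\zeta\|T\|_1-n^2\zeta^2/2.
\]
Since $A=PA$ and $B=BQ$, we have $\|T\|_\infty\le2\sqrt\nu\,\Psi\le2\sqrt\rho\,\psi\zeta=\gamma\phi^2\zeta/3$. Together with $\Phi^2\le\|T\|_1\|T\|_\infty$, this yields $\gamma\zeta\|T\|_1\ge3\Phi^2/\phi^2$. Hence
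\begin{align*}
\|A-\eta PW\|_\F^2+\|B-\eta WQ\|_\F^2
&\le\Phi^2-2\eta\langle T,W\rangle+2\eta^2n^2\zeta^2\\
&\le(1-6\eta/\phi^2)\Phi^2+3\eta n^2\zeta^2\le(\phi^2-3\eta)n^2\zeta^2.
\end{align*}
The square root is at most $(\phi-3\eta/(2\phi))n\zeta$. The terms with $H$ in \eqref{eq:AB} add at most $\sqrt2\,\eta\|H\|_\F\le\eta\zeta/(2\phi)$. Therefore $\Phi^+\le\tau\phi n\zeta$.

\emph{Bound of $\Psi^+$.} Let $b$, $w$ and $g$ be the $i$-th rows of $B$, $W$ and $A+D^\perp$. From $b=bQ$ we get $\|b\|_\infty\le\nu\|b\|_1$ and $\|b\|_2\le\sqrt\nu\|b\|_1$. In particular, at most a quarter of the $\ell_1$ mass of $b$ lies on outlier positions. Also
\[
\|g\|_1\le\sqrt{n\nu}\,\Phi+n\zeta/8\le(\sqrt\rho\,\phi+1/8)n\zeta.
\]
Put $y=\|b\|_2/(\sqrt n\,\zeta)\in[0,\psi]$. By \eqref{eq:scalar},
\[
\langle b,w\rangle\ge\frac\zeta2\|b\|_1-2\zeta\|g\|_1-\frac{n\zeta^2}4
\ge\Bigl(\frac y{2\sqrt\rho}-2\sqrt\rho\,\phi-\frac12\Bigr)n\zeta^2.
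\]
Consequently,
\[
\frac{\|b-\eta wQ\|_2^2}{n\zeta^2}\le y^2-\frac{\eta y}{\sqrt\rho}+6\eta\sqrt\rho\,\phi
\le\psi^2-6\eta\sqrt\rho\,\phi\le\Bigl(\psi-\frac\eta{4\sqrt\rho}\Bigr)^2.
\]
The middle inequality follows by convexity from the cases $y=0$ and $y=\psi$. The columns of $A$ obey the same estimate. Including the terms with $H$,
\[
\frac{\Psi^+}{\sqrt n\,\zeta}\le\psi-\frac\eta{4\sqrt\rho}+\frac\eta{4\phi}\le\psi-\frac{\eta\gamma}{6\sqrt\rho}=\tau\psi.
\]

\emph{Bound of $\|D^+\|_\F$.} We have $\|D^+\|_\F\le(2\phi+3)n\zeta\le\omega$. Lemma~\ref{lem:lin} therefore gives $\|(D^+)^\perp\|_\F\le\zeta/(8\phi)$. Thus
\[
\|D^+\|_\F\le\sqrt2\,\Phi^++\zeta/(8\phi)\le2\tau\phi n\zeta.
\]
This completes the induction and proves the convergence claim.

\emph{The converse.} Let $X$ have $r$ diagonal all-ones blocks of size $4s\times4s$. Obtain $X'$ by replacing the first block with $xy^\top$, where
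\[
x=(\mathbf1_{2s},\,t\mathbf1_{2s}),\qquad y=(\mathbf1_{2s},\,t^{-1}\mathbf1_{2s}),\qquad t\ne1.
\]
As $t\to1$, we have $X'\to X$, and the largest squared row norms of its singular vector matrices tend to $1/(4s)<\nu$. So both matrices are $\mu$-incoherent for $t$ near $1$. Their difference is supported on two $2s\times2s$ blocks with disjoint rows and columns. Cut each block into four $s\times s$ pieces. Let $S$ equal $X'-X$ on the diagonal pieces, and let $S'$ equal $X-X'$ on the other pieces, with zeros elsewhere. Both matrices are $\alpha$-sparse, and $X+S=X'+S'$.
\end{proof}

\end{document}
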